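\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url,hyperref,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\stat}[1]{|#1|_{\mathrm{tv}}}
\newcommand{\E}{\mathop{\mathbb E}\nolimits}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Comp}{\mathbb C}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\SQ}{\mathsf{SQ}_{\eps}}

\begin{document}

\title{A Short Proof of the Robust Sketching Theorems for\\ Dequantizing the Quantum Singular Value Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical simulations of quantum linear algebra usually sample the rows of a matrix with probability proportional to their squared lengths. Le Gall (Computational Complexity 2025) showed that these simulations tolerate a sampler that is wrong by $\eps$ in total variation distance. His framework rests on three theorems, two on sketching matrix products and one on sketching singular value transformations.

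We give a short, self-contained proof of all three, with the same estimators and with equal or better constants. One bound on the average of random vectors, obtained by comparison with collinear vectors, replaces three separate probabilistic analyses. The inequalities of McDiarmid, Hoeffding and Hoffman--Wielandt are no longer needed. The proof also shows that one-sided matrix multiplication needs only logarithmically many samples in the inverse failure probability, and that the singular value transformation by $f$ needs no Lipschitz condition on $f(x)/x$.
\end{abstract}

\section{Introduction}

\subsection{Background}
Tang \cite{Tang19} discovered that length-squared sampling can stand in for quantum state preparation in a quantum machine learning algorithm. Chia, Gily\'en, Li, Lin, Tang and Wang \cite{Chia22} turned this into a classical counterpart of the low-rank Quantum Singular Value Transformation. They approximate $f(A^\dagger A)$ from a few rows and columns of $A$, using the sampling method for matrix products of Drineas, Kannan and Mahoney \cite{DKM06}.

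These works assume an exact sampler. Le Gall \cite{LG25} introduced \emph{$\eps$-approximate sampling-and-query access}, written $\SQ(A)$. Entries and norms are still exact, but the samples come from unknown distributions within total variation distance $\eps$ of the intended ones. He proved that matrix products can still be sketched in this model (his Theorems 1 and 2), deduced the same for singular value transformations (his Theorem 3), and applied these results to several learning problems.

\subsection{Motivation: One argument for three theorems}
The proof in \cite{LG25} treats three quantities separately: the norm of a sketch, the one-sided product and the two-sided product. Each has its own bias computation. The norm is then controlled by Hoeffding's inequality. Both products go through an entrywise second-moment computation, and the two-sided one also through McDiarmid's inequality. The singular value transformation further imports the Hoffman--Wielandt theorem and a perturbation bound of Gil' \cite{Gil10}.

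We know of no other proof for $\eps>0$, and for $\eps=0$ the proofs in \cite{Chia22,DKM06} also pass through McDiarmid's inequality. Later improvements and simplifications \cite{BT24,Chen25} concern different, iterative algorithms with exact samplers. Our aim is a proof that uses nothing beyond the spectral theorem and the inequalities of Cauchy--Schwarz, Jensen and Markov.

\subsection{Our results}
We prove the three theorems of \cite{LG25} and keep their numbering. Errors are measured in Frobenius norm, and each guarantee holds with probability at least $1-\delta$. The formal statements, which allow oversampling, are in Section~\ref{sec:main}.

\begin{informal}[Informal version]
Given $\SQ(X)$, the row norms of $Y$ and $\fnorm Y$, a sketch with $O(1/(\delta\xi^2))$ rows approximates $X^\dagger Y$ within $(2\sqrt{2\eps}+\xi)\fnorm X\fnorm Y$.
\end{informal}

\begin{informal}[Informal version]
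Given $\SQ(X)$ and $\SQ(Y)$, a sketch with $O(\log(2/\delta)/\xi^2)$ rows approximates $X^\dagger Y$ within $(2\eps+\xi)\fnorm X\fnorm Y$.
\end{informal}

\begin{informal}[Informal version]
Let $f(x)=x\bar f(x)$, where $f$ and $\bar f$ are $O(1)$-Lipschitz. Given $\SQ(A)$ with $\eps$ small enough, one can sample rescaled rows $R$ of $A$ and rescaled columns $C$ of $R$, in number $\mathrm{poly}(\fnorm A,1/\gamma,\log(1/\delta))$, such that $R^\dagger\bar f(CC^\dagger)R$ is within $\gamma$ of $f(A^\dagger A)$.
\end{informal}

We do not revisit the rejection sampling or the learning algorithms of \cite{LG25}.

\paragraph{Applications.}
Section~\ref{sec:app}, which is not needed for the three theorems, derives two improvements from the proof. First, the factor $1/\delta$ in Theorem~\ref{th:one} can be reduced to $\log(2/\delta)$, although \cite[Section 1.3]{LG25} suggests that this factor is unavoidable. Second, in Theorem~\ref{th:svt} it suffices that $f$ be Lipschitz.

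\subsection{Overview of our techniques}
\paragraph{Collinear vectors are the worst case.}
The three quantities above are all averages of independent vectors in a Euclidean ball of some radius $M$. Changing the sampling distribution by $\eps$ moves the mean by at most $2\eps M$. To control the fluctuations we attach random signs to the summands. A product of signs has expectation $0$ or $1$, so every even moment of the norm can only grow when the vectors are rotated to point in one direction. There the exponential moment factorizes. The resulting Proposition~\ref{prop:mean} is our only probabilistic estimate, and its proof uses neither martingales nor matrix entries. On the deterministic side, one identity in an eigenbasis (Lemma~\ref{lem:pert}) replaces both imported perturbation theorems.

\paragraph{What is borrowed.}
The estimators are those of \cite{Chia22,DKM06,LG25}. The truncation in Theorem~\ref{th:one} and the balancing of its two biases are Le Gall's. The use of the arithmetic and geometric means in Theorem~\ref{th:two} and the comparison through $f(R^\dagger R)$ in Theorem~\ref{th:svt} are from \cite{Chia22}.

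Symmetrization and the expansion of moments of random signs are classical \cite{LT91}. Working with $\cosh$ of the norm goes back to Pinelis and Sakhanenko \cite{PS86,Pin94}. (Quoting the Hoeffding-type martingale inequality of \cite{Pin94} for the centered summands would give the constant $8$ in Theorem~\ref{th:two}, where \cite{LG25} has $7$ and we get $4$.) The eigenbasis argument is also standard \cite{Bhatia97,Tang20}. Our contribution is the reduction of all three theorems to these few elementary steps, together with the two improvements.

\section{Preliminaries}

\subsection{Notations and general definitions}
We write $X_j$ for the $j$-th row of a matrix $X$, $\norm X$ for its spectral norm and $\fnorm X$ for its Frobenius norm. With the Frobenius norm, the complex matrices of a given size form a real Euclidean space. The variance of a random vector $Z$ is $\E\norm{Z-\E Z}^2$, which is at most $\E\norm Z^2$. For distributions $p,\tilde p$ on $\{1,\dots,m\}$ we put $\stat{p-\tilde p}=\frac12\sum_j|p(j)-\tilde p(j)|$. A fraction whose denominator vanishes because $p(j)=0$ is read as zero.

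\subsection{Approximate importance matrix sketches}
The following notions are from \cite{LG25}, with shortened names.

\begin{definition}
Let $\stat{p-\tilde p}\le\eps$ and draw $s_1,\dots,s_r$ independently from $\tilde p$. Let $\Sigma\in\Real^{r\times m}$ have $i$-th row $e_{s_i}/\sqrt{rp(s_i)}$, where $e_j$ is the $j$-th standard basis vector. Let $X\in\Comp^{m\times n}$ and $Y\in\Comp^{m\times n'}$ be nonzero, and let $\phi,\phi'\ge1$. We call $\Sigma$
\begin{itemize}
\item an \emph{$(r,\eps,\phi)$-sketch of $X$} if $p(j)\ge\dfrac{\norm{X_j}^2}{\phi\fnorm X^2}$ for all $j$;
\item an \emph{$(r,\eps,\phi,\phi')$-joint sketch of $X$ and $Y$} if $p(j)\ge\dfrac12\left(\dfrac{\norm{X_j}^2}{\phi\fnorm X^2}+\dfrac{\norm{Y_j}^2}{\phi'\fnorm Y^2}\right)$ for all $j$.
\end{itemize}
\end{definition}

In both cases $p(j)=0$ forces $X_j=0$. An $(r,\eps,\phi)$-sketch of $X$ is an $(r,\eps,\phi,\phi)$-joint sketch of $X$ and $X$. Throughout, $\eps\in[0,1]$ and $\delta\in(0,1]$.

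\section{Warming-Up: Robust Estimation of a Mean}

We begin with the comparison with collinear vectors.

\begin{lemma}\label{lem:signs}
For vectors $w_1,\dots,w_r$ in a Euclidean space and independent uniform signs $\sigma_1,\dots,\sigma_r$,
\[
\E\cosh\Big\|\sum_i\sigma_iw_i\Big\|\le\prod_i\cosh\norm{w_i}.
\]
\end{lemma}
\begin{proof}
Expand $\norm{\sum_i\sigma_iw_i}^{2k}=\big(\sum_{i,j}\sigma_i\sigma_j\langle w_i,w_j\rangle\big)^k$. Each product of signs has expectation $0$ or $1$, and each product of inner products is at most the corresponding product of norms. Hence $\E\norm{\sum_i\sigma_iw_i}^{2k}\le\E\big(\sum_i\sigma_i\norm{w_i}\big)^{2k}$. Divide by $(2k)!$ and sum over $k\ge0$. The right side becomes $\E\cosh\big(\sum_i\sigma_i\norm{w_i}\big)=\E\exp\big(\sum_i\sigma_i\norm{w_i}\big)=\prod_i\cosh\norm{w_i}$.
\end{proof}

\begin{proposition}\label{prop:mean}
Let $z_1,\dots,z_m$ lie in a Euclidean ball of radius $M$, with any center. Let $\stat{p-\tilde p}\le\eps$, draw $s_1,\dots,s_r$ independently from $\tilde p$, and let $V$ be the variance of $z_{s_1}$. With probability at least $1-\delta$,
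\[
\Big\|\frac1r\sum_{i=1}^rz_{s_i}-\sum_{j=1}^mp(j)z_j\Big\|\le2\eps M+\min\left(\sqrt{\frac V{r\delta}},\ 2M\sqrt{\frac{\ln(2/\delta)}r}\right).
\]
\end{proposition}
\begin{proof}
The claim is invariant under translation and trivial for $M=0$, so assume $\norm{z_j}\le M$ and $M>0$. Put $Z_i=z_{s_i}$, $\mu=\E Z_1$ and $W=\sum_i(Z_i-\mu)$. We have
\[
\Big\|\mu-\sum_jp(j)z_j\Big\|\le\sum_j|\tilde p(j)-p(j)|\,M\le2\eps M,
\]
so it remains to bound $\norm W/r$ by whichever term of the minimum is smaller. For the first term, apply Markov's inequality to $\norm W^2$, whose expectation is $rV$.

For the second, take independent copies $Z_i'$ of the $Z_i$ and let $\lambda>0$. The function $w\mapsto\cosh(\lambda\norm w)$ is convex, and the differences $Z_i-Z_i'$ are independent and symmetric. So Jensen's inequality, followed by Lemma~\ref{lem:signs} with the differences held fixed, gives
\begin{align*}
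\E\cosh(\lambda\norm W)&\le\E\cosh\Big\|\lambda\sum_i(Z_i-Z_i')\Big\|\\
&=\E\cosh\Big\|\lambda\sum_i\sigma_i(Z_i-Z_i')\Big\|\le\big(\E\cosh(\lambda\norm{Z_1-Z_1'})\big)^r.
\end{align*}
For $0\le x\le2M$, comparing power series gives $\cosh(\lambda x)-1\le\frac{x^2}{4M^2}(\cosh(2\lambda M)-1)=\frac{x^2}{2M^2}\sinh^2(\lambda M)$. Since $\E\norm{Z_1-Z_1'}^2=2V$, Markov's inequality and $\cosh y\ge e^y/2$ yield
\begin{equation}\label{eq:tail}
\Pr\big[\norm W>rt\big]\le2e^{-\lambda rt}\Big(1+\frac V{M^2}\sinh^2(\lambda M)\Big)^r\qquad(t>0).
\end{equation}
As $V\le M^2$, the expression in parentheses is at most $\cosh^2(\lambda M)\le e^{\lambda^2M^2}$. With $\lambda=t/(2M^2)$ the bound becomes $2e^{-rt^2/(4M^2)}$, which equals $\delta$ for $t=2M\sqrt{\ln(2/\delta)/r}$.
\end{proof}

\section{Matrix Multiplication and Singular Value Transformation}\label{sec:main}

\subsection{Matrix multiplication from a sketch of one matrix}

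\begin{theorem}[formal statement]\label{th:one}
Let $X\in\Comp^{m\times n}$ and $Y\in\Comp^{m\times n'}$ be nonzero, and let $\Sigma$ be an $(r,\eps,\phi)$-sketch of $X$. Put
\[
\Gamma=\left\{j\ :\ \frac{\norm{X_j}}{\fnorm X}\le\sqrt{2\phi\eps}\,\frac{\norm{Y_j}}{\fnorm Y}\right\},
\]
and form $\bar\Sigma$ from $\Sigma$ by setting to zero each row $i$ with $s_i\in\Gamma$.\footnote{The statement in \cite{LG25} reads $i\in\Gamma$; its proof shows that $s_i\in\Gamma$ is meant.} With probability at least $1-\delta$,
\[
\fnorm{X^\dagger\bar\Sigma^\dagger\bar\Sigma Y-X^\dagger Y}\le\left(2\sqrt{2\eps}+\sqrt{\frac2{r\delta}}\right)\sqrt\phi\,\fnorm X\fnorm Y.
\]
\end{theorem}
\begin{proof}
Scale so that $\fnorm X=\fnorm Y=1$, and put $\theta=\sqrt{2\phi\eps}$. The estimator is $\frac1r\sum_iz_{s_i}$, where $z_j=X_j^\dagger Y_j/p(j)$ for $j\notin\Gamma$ and $z_j=0$ for $j\in\Gamma$. Let $M=\max_j\fnorm{z_j}$. From $\fnorm{X_j^\dagger Y_j}=\norm{X_j}\norm{Y_j}$, $\norm{X_j}^2\le\phi p(j)$ and the definition of $\Gamma$ we get
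\[
\theta M\le\phi,\qquad\sum_jp(j)\fnorm{z_j}^2\le\phi,\qquad\Big\|X^\dagger Y-\sum_jp(j)z_j\Big\|_{\mathrm F}\le\sum_{j\in\Gamma}\norm{X_j}\norm{Y_j}\le\theta.
\]
Since $2\eps=\theta^2/\phi$, it follows that $2\eps M\le\theta$ and $V\le\sum_j\tilde p(j)\fnorm{z_j}^2\le\phi+2\eps M^2\le2\phi$. By Proposition~\ref{prop:mean}, the total error is at most $2\theta+\sqrt{2\phi/(r\delta)}$ with probability at least $1-\delta$.
\end{proof}

\subsection{Matrix multiplication from a joint sketch}
The next statement has the constant $4$ where \cite{LG25} has $7$.

\begin{theorem}[formal statement]\label{th:two}
Let $\Sigma$ be an $(r,\eps,\phi,\phi')$-joint sketch of $X$ and $Y$. With probability at least $1-\delta$,
\[
\fnorm{X^\dagger\Sigma^\dagger\Sigma Y-X^\dagger Y}\le\left(2\eps+\sqrt{\frac{4\ln(2/\delta)}r}\right)\sqrt{\phi\phi'}\,\fnorm X\fnorm Y.
\]
\end{theorem}
\begin{proof}
For $z_j=X_j^\dagger Y_j/p(j)$ we have $X^\dagger\Sigma^\dagger\Sigma Y=\frac1r\sum_iz_{s_i}$ and $X^\dagger Y=\sum_jp(j)z_j$. The inequality of arithmetic and geometric means, applied to the lower bound on $p(j)$, gives $\fnorm{z_j}\le\sqrt{\phi\phi'}\fnorm X\fnorm Y$. Apply Proposition~\ref{prop:mean} with this radius.
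\end{proof}

\subsection{Singular value transformation}
We need one fact from linear algebra.

\begin{lemma}\label{lem:pert}
Let $G,H$ be Hermitian operators on the same finite-dimensional space. Every eigenvalue of $H$ is within $\fnorm{G-H}$ of an eigenvalue of $G$. If a complex-valued function $g$ is $L$-Lipschitz on the union of their spectra, then $\fnorm{g(G)-g(H)}\le L\fnorm{G-H}$.
\end{lemma}
\begin{proof}
Take orthonormal bases with $Gu_i=x_iu_i$ and $Hv_j=y_jv_j$. For any function $g$,
\[
\norm{(g(G)-g(H))v_j}^2=\sum_i|g(x_i)-g(y_j)|^2\,|u_i^\dagger v_j|^2 .
\]
For $g(x)=x$, this says that $\norm{(G-H)v_j}^2$ is a weighted average of the numbers $|x_i-y_j|^2$, which proves the first claim. For $L$-Lipschitz $g$ the sum is therefore at most $L^2\norm{(G-H)v_j}^2$. Summing over $j$ proves the second.
\end{proof}

The numerical conditions below are exactly those of \cite{LG25}, and the hypothesis on $f$ covers the functions called $(L,\bar L)$-smooth there. We do not need the restrictions $r\le m$ and $c\le n$.

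\begin{theorem}[formal statement]\label{th:svt}
Let $A\in\Comp^{m\times n}$ be nonzero, let $L,\bar L,\gamma>0$ and $\chi\in(0,\infty]$, and write $a=\fnorm A^2$ and $\ell=\ln(6/\delta)$. Let $\Lambda$ be the set of $x\ge0$ within distance $\chi$ of an eigenvalue of $A^\dagger A$. Let $f,\bar f\colon\Real_{\ge0}\to\Comp$ satisfy $f(x)=x\bar f(x)$, with $f$ being $L$-Lipschitz and $\bar f$ being $\bar L$-Lipschitz on $\Lambda$. Suppose that
\begin{align}
\eps&\le\min\left(\frac1{8\phi},\ \frac\chi{24(\phi+\phi')a},\ \frac\gamma{24L\phi a},\ \frac\gamma{48\bar L\phi'a^2}\right),\label{c1}\\
r&\ge\max\left(2\phi^2\ell,\ 112\phi^2a^2\ell\Big(\frac1{\chi^2}+\frac{L^2}{\gamma^2}\Big)\right),\label{c2}\\
c&\ge112\phi'^2a^2\ell\Big(\frac1{\chi^2}+\frac{4\bar L^2a^2}{\gamma^2}\Big).\label{c3}
\end{align}
Let $S$ be an $(r,\eps,\phi)$-sketch of $A$ and put $R=SA$. Given $S$, let $T$ be a $(c,\eps,\phi')$-sketch of $R^\dagger$ and put $C=RT^\dagger$ (if $R=0$, put $C=0$). With probability at least $1-\delta$,
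\[
\fnorm{R^\dagger\bar f(CC^\dagger)R-f(A^\dagger A)}\le\gamma .
\]
\end{theorem}
\begin{proof}
Put $\alpha=\min(\chi,\gamma/L)$ and $\beta=\min(\chi,\gamma/(2a\bar L))$. Since $\frac1{24}+\frac1{\sqrt{112}}\le\frac16$ and $\frac18+\frac1{\sqrt2}\le1$, conditions (\ref{c1})--(\ref{c3}) imply
\[
\phi\big(\eps+\sqrt{\ell/r}\big)\le1,\qquad2\phi a\big(\eps+\sqrt{\ell/r}\big)\le\frac\alpha3,\qquad2\phi'a\big(\eps+\sqrt{\ell/c}\big)\le\frac\beta3 .
\]
Hence each of the following fails with probability at most $\delta/3$:
\[
\fnorm R^2\le2a,\qquad\fnorm{R^\dagger R-A^\dagger A}\le\frac\alpha3,\qquad\fnorm{CC^\dagger-RR^\dagger}\le\frac\beta{3a}\fnorm R^2 .
\]
The first is Proposition~\ref{prop:mean} for the numbers $z_j=\norm{A_j}^2/p(j)\in[0,\phi a]$, with $M=\phi a/2$. The second is Theorem~\ref{th:two} for $X=Y=A$. The third is Theorem~\ref{th:two} for $X=Y=R^\dagger$, conditionally on $S$. Assume that all three hold.

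Both $RR^\dagger$ and $CC^\dagger=RT^\dagger TR^\dagger$ map the column space of $R$ into itself. Let $B$ and $D$ be their restrictions to it, so that $\fnorm{D-B}\le2\beta/3$. The eigenvalues of $B$ are the nonzero eigenvalues of $R^\dagger R$. Since $\alpha/3+2\beta/3\le\chi$, the first part of Lemma~\ref{lem:pert} places the spectra of the positive semidefinite operators $R^\dagger R$, $B$ and $D$ in $\Lambda$.

Regard $R$ as a map onto its column space. Its singular value decomposition and $f(0)=0$ give $R^\dagger\bar f(B)R=f(R^\dagger R)$. Therefore
\[
R^\dagger\bar f(CC^\dagger)R-f(A^\dagger A)=R^\dagger\big(\bar f(D)-\bar f(B)\big)R+\big(f(R^\dagger R)-f(A^\dagger A)\big).
\]
By the second part of Lemma~\ref{lem:pert}, the last term has Frobenius norm at most $L\alpha/3\le\gamma/3$. The same lemma and $\norm R^2\le2a$ give
\begin{equation}\label{eq:core}
\fnorm{R^\dagger\big(\bar f(D)-\bar f(B)\big)R}\le2a\bar L\,\fnorm{D-B},
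\end{equation}
which is at most $2\gamma/3$.
\end{proof}

\subsection{Constructing the sketches}
The informal versions are the case $\phi=\phi'=1$ and $\chi=\infty$, once the sketches are built from $\SQ$. We recall the construction from \cite{Chia22,LG25}. The access $\SQ(A)$ returns entries, row norms and $\fnorm A$. It also samples, within distance $\eps$, from the distribution $\norm{A_j}^2/\fnorm A^2$ on rows and from the distribution $|A(j,k)|^2/\norm{A_j}^2$ within any nonzero row $j$.

A sketch of one matrix thus takes $O(r)$ accesses, and testing $s_i\in\Gamma$ needs only norms. For the other two sketches, note that mixing $\eps$-close pairs of distributions with the same weights gives an $\eps$-close pair. For a joint sketch, choose between the row samplers of $X$ and $Y$ by a fair coin. For $T$, the nonzero rows of $R$ all have the same norm, so the distribution $\norm{R(\cdot,k)}^2/\fnorm R^2$ is the uniform mixture of their length-squared distributions. We therefore pick one of these rows uniformly and call its sampler. Each weight of $T$ takes $O(r)$ queries, so $C$ takes $O(rc)$ accesses.

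\section{Applications}\label{sec:app}

\subsection{One-sided matrix multiplication with high confidence}
Thresholding large samples is a known way to estimate a heavy-tailed mean with high confidence; see Catoni and Giulini \cite{CG18}. Le Gall's truncation has the same effect if it is applied even when the sampler is exact.

\begin{proposition}
In the setting of Theorem~\ref{th:one}, let $\xi\in(0,1]$ and $r\ge\ln(2/\delta)/\xi^2$, and define $\Gamma$ with $\eps'=\max(\eps,\xi^2)$ in place of $\eps$. With probability at least $1-\delta$,
\[
\fnorm{X^\dagger\bar\Sigma^\dagger\bar\Sigma Y-X^\dagger Y}\le\big(2\sqrt{2\eps}+7\xi\big)\sqrt\phi\,\fnorm X\fnorm Y.
\]
\end{proposition}
\begin{proof}
The matrix $\Sigma$ is also an $(r,\eps',\phi)$-sketch. After scaling, the proof of Theorem~\ref{th:one} shows that $V\le2\phi$, that $M=\sqrt{\phi/(2\eps')}$ is an admissible radius, and that the estimator has bias at most $2\sqrt{2\phi\eps'}\le(2\sqrt{2\eps}+3\xi)\sqrt\phi$. Use (\ref{eq:tail}) with $\lambda=\xi/\sqrt\phi$ and $t=4\xi\sqrt\phi$. Since $\lambda M\le1$, we have $\sinh^2(\lambda M)\le\frac32\lambda^2M^2$. The estimator is thus farther than $t$ from its mean with probability at most $2e^{-4r\xi^2}(1+3\xi^2)^r\le2e^{-r\xi^2}\le\delta$.
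\end{proof}

\subsection{Singular value transformation with a single Lipschitz constant}

\begin{proposition}
Theorem~\ref{th:svt} remains true if the Lipschitz hypothesis on $\bar f$ is replaced by $|\bar f|\le L$ on $\Lambda$, and $\bar L$ is set to $L/a$ in (\ref{c1}) and (\ref{c3}).
\end{proposition}

If $f(0)=0$ and $f$ is $L$-Lipschitz on $\Lambda\cup\{0\}$, the new hypothesis holds with $\bar f(0)=0$.

\begin{proof}
Only (\ref{eq:core}) needs a new proof, now with $2a\bar L=2L$. For $E=\bar f(D)-\bar f(B)$ we have
\[
EB=f(D)-f(B)+\bar f(D)(B-D),\qquad BE=f(D)-f(B)+(B-D)\bar f(D).
\]
By Lemma~\ref{lem:pert} and $\norm{\bar f(D)}\le L$, both have Frobenius norm at most $2L\fnorm{D-B}$. The Cauchy--Schwarz inequality then gives
\[
\fnorm{R^\dagger ER}^2=\Tr\big((BE)^\dagger EB\big)\le\fnorm{BE}\fnorm{EB}\le\big(2L\fnorm{D-B}\big)^2.\qedhere
\]
\end{proof}

The sketch therefore needs no more columns than rows, up to the oversampling factors. For the degree-$d$ polynomials of \cite[Section 6.2]{LG25} one has $a=1$, $L=O(d^2)$ and $\bar L=O(d^4)$. The dependence on $d$ of the cost $O(r^2c)$ of forming $CC^\dagger$ then drops from $d^{16}$ to $d^{12}$. This improves the analysis of this particular sketch; we claim no improvement over the iterative algorithms of \cite{BT24}.

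\end{document}
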